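# The Boomerang Sampler for Large Data in High Dimension: Mixing Times and the Cost of Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bierkens, Grazzi, Kamatani and Roberts bounded the event rate of the subsampled Boomerang Sampler near the posterior mode, in fixed dimension. We extend this to non-asymptotic bounds on the mixing time and the total cost, explicit in the data size $n$ and the dimension $d$. For log-concave targets, mixing is controlled by the largest eigenvalue of a matrix whose trace gives the event rate. In logistic regression with Gaussian covariates, the event rate has exact order $d^{3/2}/\sqrt n$ for all $n\ge Cd$. Up to logarithms, the same number of single-observation evaluations produces an accurate sample from a warm start, rejected events included. We also prove those authors' conjecture of dimension-free mixing under exactly their two assumptions, with no convexity or Hessian bound. The worst-case error at time $t$ is of order $(\log t)^{-2}$, and the conjecture becomes false if their second moment condition is replaced by any lower moment.

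## 1. Introduction

Piecewise deterministic Monte Carlo methods can replace the gradient of a log posterior by an estimate based on one observation, without changing their stationary distribution. The best known examples are the Bouncy Particle Sampler (Bouchard-Côté et al., 2018) and the Zig-Zag Sampler (Bierkens et al., 2019). The Boomerang Sampler of Bierkens, Grazzi, Kamatani and Roberts (2020), henceforth BGKR, builds on Vanetti et al. (2017). It follows ellipses that preserve a Gaussian reference measure, so that reflections only have to correct for the difference between that measure and the target.

Proposition 3.1 of BGKR quantifies the gain. Suppose the dimension is fixed and the posterior, with negative log density $H$, contracts at rate $n^{-\eta}$ around the reference point $\theta_\star$. Then in the contraction region the event rate is
$$O\big(n^{-\eta}|\nabla H(\theta_\star)|+n^{1-3\eta}\big),\tag{1}$$
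both for the full gradient and for subsampling with control variates. This does not say how long the process must run, or what happens when $d$ grows with $n$. BGKR pose the second question in their conclusion. They also argue heuristically that the mixing time without subsampling does not depend on $d$, and leave the proof open.

We strengthen their analysis in three ways.

1. For log-concave posteriors we give a version of (1) that is explicit in $d$, together with the mixing time and the cost of exact simulation (Theorems 3.1 and 3.2).
2. We prove the conjecture on dimension-free mixing and determine its sharp rate (Theorems 3.3 and 3.4).
3. For logistic regression we determine the event rate for all $n\ge Cd$. We show that $\tilde O(d^{3/2}/\sqrt n)$ evaluations suffice for a sample from a warm start (Theorem 4.1).

The closest convergence result is that of Dobson and Bierkens (2023). They prove exponential $L^2$ convergence of the Boomerang Sampler on Hilbert space under regularity conditions on the potential, which hold for instance if it is bounded with two bounded derivatives. Theorem 3.4 shows that under the assumptions of BGKR alone, not even a polynomial rate holds uniformly. Explicit rates for related processes are due to Andrieu, Durmus, Nüsken and Roussel (2021) and Lu and Wang (2022). For recent query bounds without data subsampling, see Lu and Luo (2026) and Chen, Chewi, Lu and Zhang (2026).

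For subsampling, Agrawal et al. (2024) analyse Zig-Zag in fixed dimension, and Cornish et al. (2019) use Taylor control variates within Metropolis–Hastings. Prado et al. (2026) refine the latter approach and calculate a subsample of order $d/\sqrt n$ per random walk step. Over the usual order of $d$ steps this amounts to $d^2/\sqrt n$. For well-conditioned targets, Chen, Chewi, Daskalakis and Rakhlin (2026) obtain a cost of $\tilde O(\sqrt d+\varsigma^2)$, where $\varsigma$ is the size of the gradient noise. In our logistic model the gradient estimator has size $d^{3/2}/\sqrt n$, and our cost is linear in this quantity. Theorem 4.1 also goes well beyond the condition $n\gg d^2$ that the Laplace approximation generally requires (Katsevich, 2023).

### Notation

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $\|A\|$ for the operator norm, and $\nu(f)=\int f\,d\nu$. With $\mu$ the stationary law defined below, $\|\cdot\|_p$ is the norm of $L^p(\mu)$ and $(\cdot,\cdot)$ is the inner product of $L^2(\mu)$. A probability measure $\nu$ is *$M$-warm* if $\nu\le M\mu$. Total variation distance is the largest difference between the probabilities of an event, and $\varepsilon\in(0,1)$ is the required accuracy. Positive constants $c,C$ may change between lines and are universal unless stated otherwise. The notation $\tilde O$ hides powers of $\log(nM/\varepsilon)$.

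## 2. The sampler

Given a reference measure $\mathcal N(\theta_\star,\Sigma)$, we use the coordinate $x=\Sigma^{-1/2}(\theta-\theta_\star)$ and rescale the velocity by the same matrix. The target becomes
$$\Pi(dx)\propto e^{-E(x)}dx,\qquad E(x)=U(x)+\tfrac12|x|^2,$$
where $U$ is continuously differentiable. Put $\mu=\Pi\otimes\mathcal N(0,I)$ and $\mu_0=\mathcal N(0,I)\otimes\mathcal N(0,I)$.

Let $G_1,\dots,G_n$ be continuous vector fields with $\sum_iG_i=\nabla U$. Set $e_i=G_i/|G_i|$, with $e_i=0$ where $G_i=0$. The process $Z_t=(X_t,V_t)$ follows the flow
$$\Phi_t(x,v)=(x\cos t+v\sin t,\,-x\sin t+v\cos t).$$
At rate $\lambda_i(x,v)=\langle v,G_i(x)\rangle_+$ the velocity is replaced by $R_iv=v-2\langle v,e_i\rangle e_i$. At a constant rate $\gamma>0$ it is redrawn from $\mathcal N(0,I)$. Since $|x|^2+|v|^2$ is constant between refreshments, the process does not explode. Its semigroup $\mathcal P_t$ preserves $\mu$ (Appendix A).

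The choice $n=1$ is the ordinary Boomerang Sampler. Splitting $\nabla U$ into coordinates gives the factorised sampler, here with the whole velocity refreshed at once.

We write $\lambda=\sum_i\lambda_i$ and define the *friction matrix*
$$\Gamma(x)=\sum_i|G_i(x)|\,e_i(x)e_i(x)^\top .$$
Integrating over $v$ gives the mean event rate
$$\mu(\lambda)=(2\pi)^{-1/2}\,\Pi(\operatorname{tr}\Gamma).\tag{2}$$
Throughout, $P$ denotes a Poincaré constant of $\Pi$. That is, $\operatorname{Var}_\Pi f\le P\,\Pi(|\nabla f|^2)$ for all bounded smooth $f$ with bounded gradient.

### 2.1. Subsampling with control variates

Let the negative log posterior be $H(\theta)=\sum_{i=1}^nH_i(\theta)$, with $\nabla^2H(\theta_\star)$ positive definite, and take $\Sigma=[\nabla^2H(\theta_\star)]^{-1}$. The subsampled sampler of BGKR corresponds to
$$G_i(x)=\Sigma^{1/2}\Big[\nabla H_i(\theta)-\nabla H_i(\theta_\star)-\nabla^2H_i(\theta_\star)(\theta-\theta_\star)+\tfrac1n\nabla H(\theta_\star)\Big].\tag{3}$$
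An *evaluation* is the computation of one $G_i$ at one point. As in the scaling analysis of BGKR, the one-off construction of the reference measure and control variates is not counted.

### 2.2. Simulation

Poisson thinning proposes events at a rate $n\beta$. At each proposal it draws $i$ uniformly and applies $R_i$ with probability $\min(1,\lambda_i/\beta)$. Every proposal costs one evaluation. If $\beta$ dominates all the $\lambda_i$ along the path, the simulation is exact.

With a fixed $\beta$ that need not dominate, we call the procedure the *capped sampler*. Capping plays the same role as clipping in Chen, Chewi, Daskalakis and Rakhlin (2026). The exact process arises by adding reflections at the rates $(\lambda_i-\beta)_+$, and the two processes agree until the first added reflection. From an $M$-warm start, they therefore differ on $[0,t]$ with probability at most
$$Mt\sum_i\mu\big((\lambda_i-\beta)_+\big).\tag{4}$$

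## 3. Scaling with data size and dimension

### 3.1. Large data sets

Subsampling adds reflections, and these could make the motion diffusive. Each reflection, however, changes only one direction of the velocity. The next result shows that it is enough to control $\|\Gamma\|$, which can be $d$ times smaller than the trace in (2).

**Theorem 3.1.** *Let $E$ be smooth and convex. For every $b>0$, $t\ge0$ and $M$-warm $\nu$,*
$$\|\nu\mathcal P_t-\mu\|_{\rm TV}\le 2M\exp\Big(-\frac{\gamma t}{60\,[1+P(\gamma+b)^2]}\Big)+6M\,\Pi\Big(\big(\|\Gamma\|/b-1\big)_+^2\Big).$$

We apply this in the setting of Section 2.1. Like BGKR we assume bounded third derivatives, in the form that each $\nabla^2H_i$ is $B$-Lipschitz in operator norm, with $B>0$. Define
$$m=|\Sigma^{1/2}\nabla H(\theta_\star)|,\qquad \alpha=nB\|\Sigma\|^{3/2}.$$

**Theorem 3.2.** *Let $H$ be smooth and convex. Put $L=2+\log(M/\varepsilon)$ and $\Lambda=m+\alpha(d+L)$. Suppose $m\le\sqrt d$ and $\alpha^2(d+L)\le c$. Then the sampler (3) has the following properties.*

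1. *Its mean event rate is at most $C(m+\alpha d)$.*
2. *With $\gamma=1+\Lambda$ and $t=C(1+\Lambda)L$, every $M$-warm $\nu$ satisfies $\|\nu\mathcal P_t-\mu\|_{\rm TV}\le\varepsilon$.*
3. *Exact simulation from $\nu$ up to this time takes at most $C\Lambda\sqrt{d+L}\;t$ evaluations in expectation.*

*Moreover, drawing $x$ uniformly from $\{|x|\le\sqrt d\}$ and $v$ independently from $\mathcal N(0,I)$ gives an $e^{Cd}$-warm start.*

If $d$ is fixed and $\|\Sigma\|=O(n^{-2\eta})$, the bound in part 1 is (1), now averaged over the whole space. In the regular case $\eta=1/2$ with $\nabla H(\theta_\star)=O(1)$, a sample of any fixed accuracy costs $O(n^{-1/2})$ evaluations on average from an explicit start. Both theorems are proved in Appendix B.

### 3.2. Large dimension

In their Section 3.2, BGKR assume only that $P$ and $\Pi(|\nabla U|^2)$ are bounded uniformly in $d$, and predict mixing in time $O(1)$. For the ordinary sampler $\operatorname{tr}\Gamma=|\nabla U|$, so the following theorem proves the prediction for warm starts.

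**Theorem 3.3.** *Suppose $\Pi$ has Poincaré constant $P$ and $\Pi((\operatorname{tr}\Gamma)^2)\le\kappa$. For every $t\ge4$ and $M$-warm $\nu$,*
$$\|\nu\mathcal P_t-\mu\|_{\rm TV}\le CM\,\frac{(1+P)\,(\kappa+C_\gamma t^{-1/4})}{(\log t)^2},$$
*where $C_\gamma$ depends only on $\gamma$.*

No convexity and no second derivative of $U$ is used. The rate, the factor $\kappa P$ and the order of the moment are all optimal.

**Theorem 3.4.** *Consider the ordinary sampler with $d=1$ and any $\gamma>0$.*

1. *Fix $\kappa>0$ and $P\ge C$. For every sufficiently large $t$ there are a smooth bounded $U$ and a $2$-warm $\nu$ such that the assumptions of Theorem 3.3 hold and*
$$\|\nu\mathcal P_t-\mu\|_{\rm TV}\ge c\,\kappa P/(\log t)^2 .$$
2. *Fix $1\le p<2$. There is a sequence of smooth bounded potentials, with Poincaré constants and moments $\Pi(|U'|^p)$ uniformly bounded, and there are $2$-warm starts, along which $\liminf\|\nu\mathcal P_t-\mu\|_{\rm TV}\ge1/2$ for every fixed $t$.*

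Thus, for $P\ge C$ and $2$-warm starts, the worst mixing time over all dimensions and all targets allowed by BGKR is $\exp\big(\Theta(\sqrt{\kappa P/\varepsilon})\big)$ as $\varepsilon\to0$. The proofs are in Appendix C.

*Remark.* For the factorised sampler, $\|\Gamma\|=\max_i|\partial_iU|\le|\nabla U|$. If $E$ is smooth and convex and $\Pi(|\nabla U|^2)\le\kappa$, Theorem 3.1 with $b^2=12M\kappa/\varepsilon$ gives a dimension-free mixing time. This holds even though the event rate may be of order $\sqrt d$.

## 4. Application to logistic regression

Let $y_1,\dots,y_n$ be independent $\mathcal N(0,I_d)$ covariates. The outcomes $z_i$ are independent Bernoulli variables with means $\sigma(\langle y_i,\theta_0\rangle)$, where $\sigma(u)=1/(1+e^{-u})$ and $|\theta_0|\le R$ for some $R\ge1$. We take
$$H(\theta)=\sum_{i=1}^n\ell_i(\langle y_i,\theta\rangle)+\tfrac\omega2|\theta|^2,\qquad \ell_i(u)=\log(1+e^u)-z_iu .$$
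Any prior precision $\omega\in[0,d]$ is allowed, which includes the flat and the standard normal prior. The prior is shared equally among the $H_i$, and $\theta_\star$ is the posterior mode. Here and in Appendix D, constants may depend on $R$.

**Theorem 4.1.** *There are constants $C_0,C_1$ such that, for $n\ge C_0d$, the posterior and its mode exist on an event $\mathcal G$ of probability at least $1-Ce^{-cn}$, and the following hold.*

1. *With $\mathbb E$ denoting expectation over the data, the event rates with and without subsampling satisfy*
$$\mathbb E[1_{\mathcal G}\,\mu(\lambda)]\le C\frac{d^{3/2}}{\sqrt n},\qquad \mathbb E\big[1_{\mathcal G}\,\mu(\langle v,\nabla U\rangle_+)\big]\le C\frac d{\sqrt n}.$$
*If $|\theta_0|\ge1/R$, then also $\mathbb E[1_{\mathcal G}\,\mu(\lambda)]\ge c\,d^{3/2}/\sqrt n$.*

2. *Let $L=2+\log(nM/\varepsilon)$ and suppose $n\ge C_0(d+L)$. Set*
$$\gamma=1,\qquad\beta=C_1\Big(\frac{L(d+L)}n\Big)^{3/2},\qquad t=C_1\Big(1+\frac{L^2(d+L)}n\Big)\log\frac{2M}\varepsilon .$$
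*With probability at least $1-3/n$ over the data, for every $M$-warm start, the laws of the exact and the capped sampler at time $t$ are both within $\varepsilon$ of $\mu$ in total variation. The capped sampler makes a Poisson number of evaluations, with mean*
$$n\beta t=\tilde O\big(d^{3/2}/\sqrt n\big).$$

In fixed dimension, BGKR obtain the same order for the event rate with and without subsampling. Part 1 shows that in growing dimension the two differ by a factor of at least $c\sqrt d$. Part 2 shows that mixing remains fast: once $n\ge L^2(d+L)$, the time required is $O(\log(2M/\varepsilon))$, however large the event rate.

One sample therefore reads a fraction $\tilde O((d/n)^{3/2})$ of the data. After the vectors $\Sigma^{1/2}y_i$ have been stored, each evaluation or refreshment takes $O(d)$ arithmetic operations.

## 5. Conclusion

For log-concave targets, the trace of the friction matrix determines the event rate, while its largest eigenvalue controls the mixing time. Separating the two gives cost bounds in logistic regression down to $n$ proportional to $d$. Without convexity, the assumptions of BGKR give dimension-free mixing, but only at a logarithmic rate.

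Theorem 4.1 assumes Gaussian covariates and a warm start, and its cost bound uses a cap whose error is included in $\varepsilon$. Its lower bound concerns the event rate of this sampler, not the cost of arbitrary algorithms. It remains open whether uncapped simulation from a cold start can achieve the same cost.

## A. Stationarity and dissipation

Let $\mathsf E_v$ denote integration over $v\sim\mathcal N(0,I)$, and let $\Theta f(x,v)=f(x,-v)$. For a measurable $f$ with $|f|\le1$ and $\mu(f)=0$, we write throughout
$$f_t=\mathcal P_tf,\qquad g_t=\mathsf E_vf_t,\qquad r_t=\|f_t-g_t\|_2 .$$
Then $\|f_t\|_2^2=\|g_t\|_2^2+r_t^2$. Let $D(t)$ be the supremum of $\|f_t\|_2^2$ over such $f$.

**Lemma A.1.** *The measure $\mu$ is invariant and $\mathcal P_t^*=\Theta\mathcal P_t\Theta$. For $s\le t$ and $M$-warm $\nu$,*
$$\|f_t\|_2^2+2\gamma\int_s^tr_u^2\,du\le\|f_s\|_2^2,\tag{5}$$
$$\|\nu\mathcal P_t-\mu\|_{\rm TV}\le M\,D(t/2).\tag{6}$$

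*Proof.* First take $\gamma=0$. Fix the times $t_j$ and labels $i_j$ of the reflections in $[0,t]$. The map from the initial to the final state is a composition of rotations and velocity reflections, so it is a bijection preserving $\mu_0$. Under the initial law $\mu$, the density of the path with respect to $\mu_0(dz_0)\prod_jdt_j$ is proportional to
$$e^{-U(x_0)}\exp\Big(-\int_0^t\lambda(z_s)\,ds\Big)\prod_j\lambda_{i_j}(z_{t_j-}).$$
We have $\lambda_i(x,-R_iv)=\lambda_i(x,v)$ and $\lambda(x,v)-\lambda(x,-v)=\langle v,\nabla U(x)\rangle$. Hence this density is unchanged when time is reversed and velocities are negated. This proves the adjoint formula for $\gamma=0$.

For $\gamma>0$, condition on the refreshment times. Their law is symmetric under time reversal, and $\mathsf E_v$ is self-adjoint and commutes with $\Theta$. The formula therefore persists, and applying it to constants gives invariance.

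Paths are right-continuous, so these contraction semigroups on $L^2(\mu)$ are strongly continuous. The generator is the dissipative generator for $\gamma=0$ plus the bounded operator $\gamma(\mathsf E_v-I)$. This gives (5) on its domain, and in general by density.

Finally, let $h=d\nu/d\mu$ and $f=1_S-\mu(S)$. Then
$$\nu\mathcal P_t(S)-\mu(S)=\big(\mathcal P_{t/2}^*(h-1),\,\mathcal P_{t/2}f\big).$$
Since $h-1$ is centred and $|h-1|\le M$, Cauchy–Schwarz gives (6). ∎

## B. Large data sets

The first lemma is the reason that only $\|\Gamma\|$ appears in Theorem 3.1. It is a variance inequality of Brascamp–Lieb type. Let $h(s)=2(-s)_+^2-1$, which has mean $0$ and variance $5$ under $\mathcal N(0,1)$.

**Lemma B.1.** *For all $x,w\in\mathbb R^d$,*
$$\mathsf E_v\Big(\sum_ih(\langle v,e_i\rangle)\langle G_i,w\rangle\Big)^2\le5\|\Gamma\|^2|w|^2 .$$

*Proof.* Discard the indices with $G_i=0$. Put
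$$N_{ij}=\langle e_i,e_j\rangle,\qquad W_{ij}=\sqrt{|G_i||G_j|}\,N_{ij},\qquad a_i=\sqrt{|G_i|}\,\langle e_i,w\rangle.$$
Let $h_k$ be the coefficients of $h$ in the orthonormal Hermite basis. The left side equals $\sum_{k\ge1}h_k^2\,a^\top(W\circ N^{\circ(k-1)})a$, where $\circ$ is the entrywise product.

The Gram matrix $W$ has the same nonzero eigenvalues as $\Gamma$, so $\|\Gamma\|I-W\succeq0$. The matrix $N^{\circ(k-1)}$ is positive semidefinite with unit diagonal. Schur's product theorem therefore gives $W\circ N^{\circ(k-1)}\preceq\|\Gamma\|I$. Now use $\sum h_k^2=5$ and $|a|^2=w^\top\Gamma w$. ∎

### B.1. Proof of Theorem 3.1

We use the modified norm of Dolbeault et al. (2015), which Andrieu, Durmus, Nüsken and Roussel (2021) applied to piecewise deterministic samplers. As in Andrieu, Dobson and Wang (2021), we allow a remainder controlled by a supremum norm.

Put $A=1+P(\gamma+b)^2$ and $\zeta=\|(\|\Gamma\|/b-1)_+\|_2$. We may assume $\zeta<\infty$.

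Let $\mathcal A=-\Delta+\langle\nabla E,\nabla\rangle$, a nonnegative self-adjoint operator on $L^2(\Pi)$. For smooth convex $E$ the following facts are standard (Bakry et al., 2014, Sections 3.2 and 4.7):

- $C_c^\infty$ is a core for $\mathcal A$.
- $\|\,|\nabla^2\varphi|_{\rm HS}\|_2\le\|\mathcal A\varphi\|_2$ on the domain of $\mathcal A$, where HS is the Hilbert–Schmidt norm.
- $|\nabla e^{-s\mathcal A}g|\le(2s)^{-1/2}$ whenever $|g|\le1$.

**Two weak equations.** By Lemma A.1, the adjoint process has generator
$$\mathcal L^*\psi=-\langle v,\nabla_x\psi\rangle+\langle x,\nabla_v\psi\rangle+\sum_i\langle-v,G_i\rangle_+\big[\psi(x,R_iv)-\psi\big]+\gamma(\mathsf E_v\psi-\psi).$$
For $\varphi\in C_c^\infty(\mathbb R^d)$ this gives $\mathcal L^*\varphi=-\langle v,\nabla\varphi\rangle$ and $\mathcal L^*\langle v,\nabla\varphi\rangle=\mathcal A\varphi+\mathcal B\varphi$, where
$$\mathcal B\varphi=\Delta\varphi-\langle v,\nabla^2\varphi\,v\rangle+\sum_ih(\langle v,e_i\rangle)\langle G_i,\nabla\varphi\rangle-\gamma\langle v,\nabla\varphi\rangle .$$
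We have $\mathsf E_v\mathcal B\varphi=0$, and Lemma B.1 gives
$$\big(\mathsf E_v(\mathcal B\varphi)^2\big)^{1/2}\le\sqrt2\,|\nabla^2\varphi|_{\rm HS}+(\sqrt5\|\Gamma\|+\gamma)|\nabla\varphi|.\tag{7}$$
Let $j_t=\mathsf E_v[vf_t]$. Bessel's inequality gives $\|j_t\|_2\le r_t$. By Dynkin's formula for the adjoint process, for $t<t'$,
$$(g_{t'}-g_t,\varphi)=-\int_t^{t'}(j_s,\nabla\varphi)\,ds,\qquad (j_{t'}-j_t,\nabla\varphi)=\int_t^{t'}(f_s,\mathcal A\varphi+\mathcal B\varphi)\,ds.\tag{8}$$
By (7) and $\zeta<\infty$, the map $\mathcal B$ is continuous from the domain of $\mathcal A$, with its graph norm, into $L^1(\mu)$. Since $f_s$ is bounded, (8) extends to that domain.

**The corrector.** Let $\varphi_t=(P^{-1}+\mathcal A)^{-1}g_t$. On centred functions $\mathcal A\ge P^{-1}$, so the spectral theorem gives
$$(g_t,\mathcal A\varphi_t)\ge\tfrac12\|g_t\|_2^2,\qquad\|\mathcal A\varphi_t\|_2\le\|g_t\|_2,\qquad\|\nabla\varphi_t\|_2\le\tfrac12\sqrt P\,\|g_t\|_2 .$$
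Also $|\nabla\varphi_t|\le\int_0^\infty e^{-s/P}(2s)^{-1/2}ds\le2\sqrt P$. Inserting $\|\Gamma\|\le b+(\|\Gamma\|-b)_+$ into (7) yields
$$\|\mathcal B\varphi_t\|_2\le\sqrt A\,\big(2\|g_t\|_2+5\zeta\big).$$
Taking $\varphi=\varphi_{t'}-\varphi_t$ in the first equation of (8) gives $\|\nabla(\varphi_{t'}-\varphi_t)\|_2\le\int_t^{t'}r_s\,ds$.

Set $J(t)=(j_t,\nabla\varphi_t)$, so that $|J(t)|\le\frac14\sqrt P\,\|f_t\|_2^2$. The second equation of (8) gives
$$J(t')-J(t)=\int_t^{t'}(f_s,\mathcal A\varphi_t+\mathcal B\varphi_t)\,ds+\big(j_{t'},\nabla(\varphi_{t'}-\varphi_t)\big).$$
Hence $J$ is Lipschitz. Using $\mathsf E_v\mathcal B\varphi_t=0$ and then Young's inequality, we obtain almost everywhere
$$J'\ge\tfrac12\|g_t\|_2^2-r_t\sqrt A\,(2\|g_t\|_2+5\zeta)-r_t^2\ge\tfrac14\|f_t\|_2^2-12Ar_t^2-\zeta^2 .$$

**Decay.** Put $\delta=\gamma/(6A)$ and $F(t)=\|f_t\|_2^2-\delta J(t)$. Since $A\ge2\gamma\sqrt P$, we have $\delta|J|\le\|f_t\|_2^2/48$. Combining the last display with (5) gives $F'\le-\delta F/5+\delta\zeta^2$ in the sense of distributions. The function $F$ is continuous, so Grönwall's lemma gives
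$$D(t)\le2e^{-\gamma t/(30A)}+6\zeta^2.$$
The theorem follows from (6). ∎

### B.2. Localisation

**Lemma B.2.** *Let $E$ be smooth and convex with $|\nabla E(0)|\le\sqrt d$. Suppose $K^{-1}I\preceq\nabla^2E\preceq KI$ on $\{|x|\le\rho\}$, and put $q(x)=\min(|x|^2,\rho|x|)$. There are constants depending only on $K$ such that, if $\rho^2\ge Cd$:*

1. *$\Pi(e^{cq})\le e^{Cd}$;*
2. *$\Pi(|x|^p)^{1/p}\le C\sqrt{d+p}$ for $1\le p\le2\rho^2$;*
3. *$\Pi$ has Poincaré constant at most $C$;*
4. *the uniform law on $\{|x|\le\sqrt d\}$ is at most $e^{Cd}\,\Pi$.*

*Proof.* Normalise $E(0)=0$. The convex function $E(x)-\langle\nabla E(0),x\rangle$ is at least $|x|^2/(2K)$ on the ball of radius $\rho$, and hence at least $q/(2K)$ everywhere. For $\rho\ge4K\sqrt d$ we have $\sqrt d\,|x|\le q/(4K)+Kd$. Thus $E\ge q/(4K)-Kd$.

Since $q\ge\min(|x|^2,\sqrt d\,|x|)$, polar integration gives $\int e^{-q/(8K)}dx\le e^{Cd}$. On the ball of radius $\sqrt d$, whose volume is at least $1$, we have $E\le Cd$. These estimates place $\int e^{-E}dx$ between $e^{-Cd}$ and $e^{Cd}$, and prove parts 1 and 4.

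Part 1 implies $\Pi(q^p)^{1/p}\le C(d+p)$. Part 2 follows because $|x|\le\sqrt q+q/\rho$.

For part 3 we use a theorem of Milman (2009): the Poincaré constant of a log-concave probability measure is at most a universal multiple of the largest variance of a $1$-Lipschitz function. Let $f$ be $1$-Lipschitz, and let $\bar f$ be its mean under $\Pi$ conditioned on $\{|x|\le\rho\}$. The conditional variance is at most $K$, by the Brascamp–Lieb inequality. Outside this ball, $q\ge\rho^2$ and
$$(f-\bar f)^2\le(|x|+\rho)^2\le4q^2\le Ce^{cq-c\rho^2/2}.$$
By part 1, $\operatorname{Var}_\Pi f\le K+Ce^{Cd-c\rho^2/2}$. This is bounded once $\rho^2/d$ is large enough. ∎

### B.3. Proof of Theorem 3.2

We have $|\nabla E(0)|=m$ and $\|\nabla^2E(x)-I\|\le\alpha|x|$. So Lemma B.2 applies with $K=2$ and $\rho=1/(2\alpha)$. It gives $P\le C$ and the claim about the explicit start.

Taylor's theorem in (3) gives
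$$n|G_i(x)|\le m+\tfrac12\alpha|x|^2 .$$
The same quantity bounds $\operatorname{tr}\Gamma$ and $\|\Gamma\|$. Part 1 follows from (2).

Lemma B.2 also gives $\|\operatorname{tr}\Gamma\|_L\le C'\Lambda$. Take $b=e^2C'\Lambda$. Since $(u-1)_+^2\le u^L$, the last term of Theorem 3.1 is at most $6Me^{-2L}$. We have $1+P(\gamma+b)^2\le C\gamma^2$, so at the stated time the first term is at most $2Me^{-2L}$. Their sum is at most $\varepsilon$, which proves part 2.

For part 3, let $S=(|x|^2+|v|^2)^{1/2}$ and take $n\beta=(m+\alpha S^2/2)S$. This $\beta$ dominates every $\lambda_i$ and is constant between refreshments. The law of $Z_s$ is $M$-warm for all $s$. Hence the expected proposal rate is at most $M^{1/L}\|n\beta\|_L\le C\Lambda\sqrt{d+L}$. ∎

## C. Large dimension

The upper bound uses only stretches of the path that contain no event. Their typical length from the state $z$ is
$$\tau(z)=\inf\Big\{t>0:\int_0^t\lambda(\Phi_sz)\,ds\ge1\Big\}\in(0,\infty].$$

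**Lemma C.1.** *If $\Pi((\operatorname{tr}\Gamma)^2)\le\kappa$, then $\mu(\tau^{-2})\le2e\kappa$.*

*Proof.* Minkowski's inequality in $v$ gives $\mu(\lambda^2)\le\kappa/2$. Normalise $U$ so that $\mu=e^{-U}\mu_0$, and put $F=\lambda e^{-U/2}$. Along the flow, the derivative of $U$ is $\langle v,\nabla U\rangle\le\lambda$. So $U$ increases by at most $1$ before time $\tau$. When $\tau<\infty$, it follows that
$$\frac{e^{-U(x)/2}}{\tau}=\frac{e^{-U(x)/2}}{\tau}\int_0^\tau\lambda(\Phi_sz)\,ds\le\sqrt e\,F^*(z),\qquad F^*(z)=\sup_{t>0}\frac1t\int_0^tF(\Phi_sz)\,ds .$$
The flow preserves $\mu_0$. The maximal ergodic inequality (Wiener, 1939) therefore gives $\mu_0((F^*)^2)\le4\mu_0(F^2)=4\mu(\lambda^2)$. ∎

### C.1. Proof of Theorem 3.3

**A time with little dissipation.** Let $t\ge2$. For $T\ge1$ and $0<s\le1$, define
$$\Delta_s(x,v)=g_{T-s}(x\cos s+v\sin s)-g_T(x),\qquad I_T=\int_0^1\mu\big(\Delta_s^2\,1_{\{s\le\tau\}}\big)\,ds,$$
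and $Q_T=\|f_{T-1}\|_2^2-\|f_T\|_2^2$.

Start the process from $\mu$. By the Markov property, $f_{T-s}(Z_s)-f_T(Z_0)$ has second moment $\|f_{T-s}\|_2^2-\|f_T\|_2^2\le Q_T$. Hence $g_{T-s}(X_s)-g_T(X_0)$ has second moment at most $3(Q_T+r_{T-s}^2+r_T^2)$.

From a state with $\tau\ge s$, no event occurs before time $s$ with probability at least $e^{-1-\gamma}$. In that case the last difference equals $\Delta_s(Z_0)$. Therefore
$$\mu\big(\Delta_s^2\,1_{\{s\le\tau\}}\big)\le3e^{1+\gamma}\big(Q_T+r_{T-s}^2+r_T^2\big).$$
By (5), $\int_0^1r_{T-s}^2\,ds\le Q_T/(2\gamma)$ and $\int_1^tr_T^2\,dT\le1/(2\gamma)$. Also $\int_1^tQ_T\,dT\le1$. We can thus fix $T\in[1,t]$ with
$$I_T+r_T^2\le C_\gamma/t.\tag{9}$$

**Smoothing on many scales.** Let $a=t^{-1/4}$ and $k=\log(1/a)$, and define the smooth function
$$\bar g(x)=\frac1k\int_a^1\mathsf E_v\big[g_{T-s}(x\cos s+v\sin s)\big]\frac{ds}s .$$
Differentiating the Gaussian kernel and using $\mathsf E_vv=0$, we find
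$$\bar g-g_T=\frac1k\,\mathsf E_v\int_a^1\Delta_s\frac{ds}s,\qquad\nabla\bar g=\frac1k\,\mathsf E_v\Big[v\int_a^1\Delta_s\cot s\,\frac{ds}s\Big].$$
Put $W=\int_a^1|\Delta_s|s^{-2}ds$. On $(0,1]$ both $1$ and $\cot s$ lie in $(0,1/s]$. Jensen's inequality for the first formula and Bessel's inequality for the second give
$$\|\bar g-g_T\|_2\le\|W\|_2/k,\qquad\|\nabla\bar g\|_2\le\|W\|_2/k .$$
Neither bound involves the dimension. Splitting the integral at $\tau$ and using $|\Delta_s|\le2$, we obtain
$$W\le a^{-3/2}\Big(\int_0^1\Delta_s^2\,1_{\{s\le\tau\}}\,ds\Big)^{1/2}+\frac2\tau .$$
By (9) and Lemma C.1, $\|W\|_2^2\le C_\gamma t^{-1/4}+16e\kappa$.

The function $g_T$ is centred. Applying the Poincaré inequality to $\bar g$ gives
$$\|g_T\|_2\le\|g_T-\bar g\|_2+(\operatorname{Var}_\Pi\bar g)^{1/2}\le(1+\sqrt P)\,\|W\|_2/k .$$
Finally, $\|f_t\|_2^2\le\|f_T\|_2^2=r_T^2+\|g_T\|_2^2$ and $k=\frac14\log t$. This bounds $D(t)$, and (6) completes the proof. ∎

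### C.2. Proof of Theorem 3.4

Let $\phi$ be the standard normal density. We take $U=-\log w$ with $0<w\le1$, so that $\Pi$ has density $\varpi=w\phi/\int w\phi$. We need two facts.

The first is Muckenhoupt's (1972) criterion. The Poincaré constant is at most four times the larger of
$$\sup_{x>0}\Big(\int_x^\infty w\phi\Big)\Big(\int_0^x\frac1{w\phi}\Big)\tag{10}$$
and its analogue for $x<0$. For $w=1$ these quantities are finite.

The second is a bound on crossings. For every level $a$,
$$\mathbb P_\mu(X_0<a<X_t)\le t\,\varpi(a).\tag{11}$$
To see this, let $\chi(x)=\min(1,(x-a)_+/u)$. Stationarity gives $\mathbb E|\chi(X_t)-\chi(X_0)|\le t\,\Pi([a,a+u])/u$. Let $u\downarrow0$ and apply Fatou's lemma.

**Part 1.** Let $c_1$ be a small universal constant, and set $k=2\log t$. Define $a,h,\delta>0$ by
$$\frac{\phi(a)}a=\frac{c_1^2\kappa P}{k^2},\qquad h=\frac{c_1Pa}k,\qquad\delta=he^{-k}.$$
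As $t\to\infty$ we have $a\to\infty$ and $a=O(\sqrt{\log k})$. Hence $ah\to0$ and $h^4a^6\to0$. Writing $s=x-a$, take
$$w(x)=\Big(\frac{s^2+\delta^2}{s^2+h^2}\Big)^{1/2}.$$
For $|s|\ge h$ we have $w\ge2^{-1/2}$, so $\int w\phi\ge1/2$ for large $t$.

Differentiation gives
$$w\,(U')^2\le h^4(s^2+\delta^2)^{-1/2}(s^2+h^2)^{-5/2}.$$
The right side has Lebesgue integral at most $Ck/h$, and it is at most $h^4a^6$ for $|s|>1/a$. For $|s|\le1/a$ we have $\phi(x)\le e\,\phi(a)$. Therefore
$$\Pi((U')^2)\le C\phi(a)k/h+o(1)=Cc_1\kappa+o(1).$$

Next, $\int_{a-h}^{a+h}dx/w\le Chk$. On this interval $\phi$ is comparable to $\phi(a)$, and $\int_{a-h}^\infty\phi\le C\phi(a)/a$. So (10) is at most $C+Chk/a=C+Cc_1P$, and its analogue for $x<0$ is at most $C$. For $c_1$ small, $P$ above a universal constant and $t$ large, both assumptions of Theorem 3.3 hold.

Let $\nu$ be $\mu$ conditioned on $\{x<a\}$, which is $2$-warm for large $t$. Since $w(a)=t^{-2}$, (11) gives
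$$\mathbb P_\nu(X_t>a)\le4\phi(a)/t=o(\phi(a)/a).$$
On the other hand, $\Pi(x>a)\ge2^{-1/2}\int_{a+h}^\infty\phi\ge c\,\phi(a)/a$. This proves part 1.

**Part 2.** Fix $u\in(p-1,1)$. For $0<\delta<1$, take
$$w(x)=\Big(\frac{x^2+\delta^2}{x^2+1}\Big)^{u/2}.$$
Then $w|U'|^p\le|x|^{u-p}$ and $1/w\le(1+x^{-2})^{u/2}$. Both majorants are independent of $\delta$, integrable near $0$ and bounded away from $0$. Hence $\int w\phi$ is bounded below, while $\Pi(|U'|^p)$ and (10) are bounded above, uniformly in $\delta$.

By symmetry, $\mu$ conditioned on $\{x<0\}$ is $2$-warm. By (11), its distance from $\mu$ at time $t$ is at least $1/2-Ct\delta^u$. Let $\delta\to0$. ∎

## D. Logistic regression

The constant $C_0$ is chosen last, and the other constants do not depend on it. Call the full data set, or one with a single observation removed, *regular* if its covariates and its own negative log posterior $H$ satisfy
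$$\sum_jy_jy_j^\top\preceq9nI,\qquad\nabla^2H\succeq c_0nI\ \text{ on }\{|\theta-\theta_0|\le2\},\qquad|\nabla H(\theta_0)|\le c_0n/4.$$
Here $c_0=\sigma'(2R+4)/32$. Let $\mathcal G$ be the event that all $n+1$ data sets are regular.

**Lemma D.1.** *For $n\ge C_0d$, $\mathbb P(\mathcal G)\ge1-Ce^{-cn}$.*

*Proof.* By a union bound it suffices to treat one data set. We use standard concentration inequalities (Vershynin, 2018). The first condition fails with probability at most $2e^{-cn}$, by the tail bound for the norm of a Gaussian matrix.

For $|\theta|\le R+2$ and $|u|=1$, consider the set
$$\{y:|\langle y,\theta\rangle|\le2R+4,\ |\langle y,u\rangle|\ge1/2\}.$$
Its Gaussian probability exceeds $1/2$. These sets are Boolean combinations of four half-spaces, so their VC dimension is $O(d)$. By the VC and bounded differences inequalities, with probability at least $1-e^{-cn}$ each of them contains at least $n/8$ covariates. This gives the second condition.

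Finally, $\nabla H(\theta_0)=\sum_j(\sigma(\langle y_j,\theta_0\rangle)-z_j)y_j+\omega\theta_0$. Condition on covariates satisfying the first condition. By Hoeffding's inequality and a $1/2$-net of the sphere, the sum exceeds $c_0n/8$ in norm with probability at most $5^de^{-cn}$. Also $\omega|\theta_0|\le Rd\le c_0n/8$. ∎

For a regular data set, $H$ exceeds $H(\theta_0)$ on the unit sphere around $\theta_0$. The mode therefore exists, is unique and satisfies
$$|\theta_\star-\theta_0|\le|\nabla H(\theta_0)|/(c_0n)\le1.\tag{12}$$
Moreover $\nabla^2H\preceq4nI$ everywhere. Lemma B.2 thus applies to the posterior law of $\sqrt n(\theta-\theta_\star)$, with $\rho=\sqrt n$. On $\mathcal G$ we have $c_0nI\preceq\Sigma^{-1}\preceq4nI$, so $P\le C$.

For a function $F$ of the data and the state, write $[F]_p=(\mathbb E[1_{\mathcal G}\,\mu(|F|^p)])^{1/p}$. The next lemma shows that the posterior displacement is not aligned with any covariate. It uses the leave-one-out method, applied to the logistic maximum likelihood estimator by Sur and Candès (2019).

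**Lemma D.2.** *Let $\xi_i=\sqrt n\,\langle y_i/|y_i|,\theta-\theta_\star\rangle$. Then $[\xi_i]_p\le C\sqrt p$ for $1\le p\le n$.*

*Proof.* Let $\Pi'$ and $\theta_\star'$ be the posterior and the mode without observation $i$. Put
$$x'=\sqrt n(\theta-\theta_\star'),\qquad\xi'=\langle y_i/|y_i|,x'\rangle,\qquad s=\langle y_i,x'\rangle/\sqrt n.$$
On $\mathcal G$ we have $|\nabla H(\theta_\star')|\le|y_i|\le3\sqrt n$. Strong convexity gives $\sqrt n\,|\theta_\star-\theta_\star'|\le3/c_0$, so it suffices to bound $[\xi']_p$.

Since $\ell_i$ is $1$-Lipschitz,
$$\frac{d\Pi}{d\Pi'}\le\frac{e^{|s|}}{\Pi'(e^{-|s|})}\le e^{|s|}\,\Pi'(e^{|s|}).$$
Let $\mathcal G'$ be the event that the reduced data set is regular. Hölder's inequality under $\Pi'$, followed by Cauchy–Schwarz over the data, gives
$$[\xi']_p^p\le\Big(\mathbb E\big[1_{\mathcal G'}\Pi'(|\xi'|^{2p})\big]\Big)^{1/2}\Big(\mathbb E\big[1_{\mathcal G'}1_{\{|y_i|\le3\sqrt n\}}\Pi'(e^{4|s|})\big]\Big)^{1/2}.$$
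The covariate $y_i$ is independent of $\mathcal G'$, $\Pi'$ and $\theta_\star'$, so we integrate over it first.

For fixed $x'$, the moments of the uniform law on the sphere bound the $L^{2p}$ norm of $\xi'$ by $C|x'|\sqrt{p/(d+p)}$. By part 2 of Lemma B.2, the first factor is at most $(C\sqrt p)^p$.

In the second expectation, the region $|x'|\le\sqrt n$ contributes at most $2e^8$, because $s$ is then a centred Gaussian variable with variance at most $1$. On the complement, $q(x')=\sqrt n\,|x'|\ge n$ and $4|s|\le12|x'|\le c\,q(x')/2$, with $c$ as in part 1 of Lemma B.2. This region contributes at most $e^{Cd-cn/2}\le1$. ∎

### D.1. Proof of Theorem 4.1

Set
$$a_i=\Sigma^{1/2}y_i,\qquad u_i=\langle y_i,\theta_\star\rangle,\qquad s_i=\langle y_i,\theta-\theta_\star\rangle=|y_i|\xi_i/\sqrt n.$$
The prior cancels in (3), which leaves
$$G_i=\psi_ia_i,\qquad\psi_i=\sigma(u_i+s_i)-\sigma(u_i)-\sigma'(u_i)s_i,\qquad|\psi_i|\le s_i^2 .$$
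On $\mathcal G$, the norm $|a_i|$ is comparable to $|y_i|/\sqrt n$, and $\sum_ia_ia_i^\top\preceq CI$. Since $\Gamma=\sum_i|\psi_i|\,a_ia_i^\top/|a_i|$, we obtain
$$\|\Gamma\|\le\frac C{\sqrt n}\max_i|y_i|\,\xi_i^2,\qquad\lambda_i\le\frac C{n^{3/2}}\,|y_i|^3\,\xi_i^2\,\big|\langle v,a_i/|a_i|\rangle\big| .$$
The last inner product is standard normal, and $[\,|y_i|\,]_p\le C\sqrt{d+p}$. Hölder's inequality and Lemma D.2 give, for $1\le p\le n/6$,
$$[\,\|\Gamma\|\,]_p\le Cn^{1/p}\,p\sqrt{\frac{d+p}n},\qquad[\lambda_i]_p\le C\Big(\frac{p(d+p)}n\Big)^{3/2},\qquad[s_i]_4\le C\sqrt{\frac dn}.\tag{13}$$

**Upper bounds in part 1.** Sum the second estimate of (13) over $i$, with $p=1$, to get the first bound. For the full gradient, $|\nabla U|^2=|\sum_i\psi_ia_i|^2\le C\sum_is_i^4$, and the third estimate applies.

**Lower bound in part 1.** Let $\mathcal G_i$ be the subset of $\mathcal G$ on which
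$$2\le\langle y_i,\theta_0\rangle\le3,\qquad|y_i|^2\ge cd,\qquad|\langle y_i,\theta_\star-\theta_0\rangle|\le1/2 .$$
The components of $y_i$ parallel and orthogonal to $\theta_0$ are independent, and $1/R\le|\theta_0|\le R$. So the first two conditions hold together with probability at least $c$.

Exchangeability, regularity and (12) give
$$\mathbb E\big[1_{\mathcal G}\langle y_i,\theta_\star-\theta_0\rangle^2\big]\le9\,\mathbb E\big[1_{\mathcal G}|\theta_\star-\theta_0|^2\big]\le\frac C{n^2}\,\mathbb E|\nabla H(\theta_0)|^2\le\frac{Cd}n .$$
Hence $\mathbb P(\mathcal G_i)\ge c$ when $C_0$ is large.

On $[1,4]$ we have $\sigma''\le-c$. On $\mathcal G_i$ it follows that
$$|\psi_i|\ge c\,s_i^2\,1_{\{|s_i|\le1/2\}}\ge c\,(s_i^2-4s_i^4).$$
For a unit vector $u$, integration by parts gives $\Pi(\langle u,\theta-\theta_\star\rangle\,\partial_uH)=1$ and $\Pi((\partial_uH)^2)=\Pi(\partial_u^2H)\le4n$. By Cauchy–Schwarz, $\Pi(s_i^2)\ge|y_i|^2/(4n)$. Together with (13), this yields
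$$\mathbb E\big[1_{\mathcal G_i}\Pi(|G_i|)\big]\ge c\sqrt{\frac dn}\,\Big(c\,\frac dn-C\,\frac{d^2}{n^2}\Big)\ge c\Big(\frac dn\Big)^{3/2}$$
for large $C_0$. Sum over $i$ and use (2).

**Part 2.** Take $p=L$ in (13), and note that $n^{1/L}\le e$. Choose $b=CL\sqrt{(d+L)/n}$ so that $b\ge e^8[\,\|\Gamma\|\,]_L$. Choose $C_1$ so that $\beta\ge e^8[\lambda_i]_L$.

For $u\ge0$, both $(u-1)_+$ and $(u-1)_+^2$ are at most $u^L$. By Markov's inequality and Lemma D.1, with probability at least $1-3/n$ the data lie in $\mathcal G$ and satisfy
$$\Pi\big((\|\Gamma\|/b-1)_+^2\big)\le ne^{-8L},\qquad\sum_i\mu\big((\lambda_i-\beta)_+\big)\le n^2\beta e^{-8L}.$$

Apply Theorem 3.1 with $\gamma=1$ and $P\le C$. For large $C_1$, its first term at the stated time is at most $\varepsilon/3$. Its second term is at most $6Mne^{-8L}\le\varepsilon/3$.

Finally, $\beta\le C_1L^{3/2}$, $t\le2C_1L^3$ and $L\le n$. For large $C_0$ this gives $n^2\beta t\le n^7$. The capping error (4) is therefore at most $Mn^7e^{-8L}\le\varepsilon/3$. Proposals form a Poisson process of rate $n\beta$, which gives the stated number of evaluations. ∎
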